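# Dimension and entropy costs of optimal binding under whitened inputs and linear readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture stores a relational structure by binding pairs of vectors and summing the results. Retrieval improves when the vectors obey constraints adapted to the binding, but constrained vectors carry less information. We ask how much must be given up. We consider $L\ge2$ independent pairs of whitened $N$-dimensional inputs stored in $N$ neurons. The input distributions and the binding function are arbitrary, and each member of a pair is retrieved by a query-dependent affine readout.

The normalized error is at least $1-1/L$. We show that the largest dimension of an input distribution for which both members can be retrieved with this error is exactly
$$\lfloor N/2\rfloor+\lfloor N/4\rfloor+\lfloor N/8\rfloor .$$
Among bilinear bindings, associativity removes the last term and commutativity removes the last two. When $8$ divides $N$, the octonion binding is the only maximizer, up to changes of coordinates.

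We also prove a quantitative counterpart. If the input entropy is within $\delta$ nats per neuron of the Gaussian maximum, the total excess error is at least an absolute constant times $L^{-2}e^{-16\delta}$. When $8$ divides $N$, the octonion binding with suitable inputs attains this bound up to an absolute constant.

## 1 Introduction

To remember who sat where at a dinner, one has to keep each guest attached to a seat. The memory should answer questions in both directions: who sat by the window, and where did the host sit? A vector symbolic architecture (VSA) represents guests and seats by vectors $a_\mu,b_\mu\in\mathbb R^N$ and stores $L$ pairs in one composition
$$c=\sum_{\mu=1}^L\psi(a_\mu,b_\mu),\tag{1}$$
where $\psi$ is the binding function (Plate, 1995; Kanerva, 2009). Throughout this paper $c$ also has $N$ components.

Hiratani and Sompolinsky (2022) studied the choice of $\psi$ for Gaussian inputs and quadratic, that is bilinear, binding and unbinding. They found that multiplying blocks of eight coordinates as octonions gives the error $1-1/(L+\frac14)$. The holographic reduced representation (HRR), which binds by circular convolution, gives about $1-1/(L+1)$. They argued informally that quadratic bindings should suffice for Gaussian inputs, and they left general input statistics as an open problem.

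The input statistics matter. HRR becomes more accurate on *unitary* vectors, whose Fourier coefficients all have the same modulus (Plate, 2003; Ganesan et al., 2021). The price is that about half of the degrees of freedom of each input are frozen. Element-wise multiplication of sign vectors reaches the same accuracy with no continuous degree of freedom at all. Could another binding, perhaps a nonlinear one, reach this accuracy while freezing a vanishing fraction of the dimensions?

We show that it cannot, for $L\ge2$, independent whitened inputs, and readouts that are affine in $c$. At least one eighth of the dimensions must be frozen, and we find the exact number for every $N$ (Theorem 1). The fraction is one quarter for associative bilinear bindings and one half for commutative ones. The general bound comes from an extension of Hurwitz's 1, 2, 4, 8 theorem to arbitrary linear sections of the orthogonal group (Theorem 2). We then allow an excess error. When $8$ divides $N$, we determine its minimum at each input entropy up to an absolute constant (Theorem 3).

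## 2 Binding under general input statistics

Let $L\ge2$. The $2L$ vectors $a_\mu\sim p_a$ and $b_\mu\sim p_b$ are independent. Both distributions are *whitened*, meaning that they have mean zero and covariance $I_N$. The binding $\psi:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ is any measurable function with $\mathbb E\|\psi(a,b)\|^2<\infty$. Unbinding takes the form
$$\hat a_1=Q(b_1)c+q(b_1),\qquad \hat b_1=R(a_1)c+r(a_1),\tag{2}$$
where the matrices $Q,R$ and the vectors $q,r$ are arbitrary measurable functions of the query. We call a choice of distributions, binding and readouts a *scheme*. Its errors are
$$\ell_a=\tfrac1N\mathbb E\|a_1-\hat a_1\|^2,\qquad \ell_b=\tfrac1N\mathbb E\|b_1-\hat b_1\|^2,$$
and its *excess error* is
$$\Delta=\ell_a+\ell_b-2\left(1-\tfrac1L\right).\tag{3}$$

Norms of matrices and tensors are Frobenius norms unless marked otherwise. We write $\operatorname{sym}X=(X+X^T)/2$, and $d(X)$ for the distance from $X$ to the orthogonal group $O(N)$. Logarithms are natural.

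Our first observation is that an accurate binding is close to a quadratic one that acts by orthogonal matrices (see Appendix A).

**Proposition 1.** *Every scheme has $\ell_a,\ell_b\ge1-1/L$. There is a bilinear map $P$ with $\mathbb E[P(a,b)P(a,b)^T]\preceq I_N$ such that*
$$\mathbb E\,d\big(P(\cdot,b)\big)^2\le2L^2\Delta N,\qquad \mathbb E\,d\big(P(a,\cdot)\big)^2\le2L^2\Delta N.\tag{4}$$
*If $\Delta=0$, then $P=C(\psi-\mathbb E\psi)$ almost surely for an invertible matrix $C$.*

Conversely, suppose that $\psi=P$ is bilinear and that $P(\cdot,b)$ and $P(a,\cdot)$ are almost surely orthogonal. The readout $\hat a_1=P(\cdot,b_1)^Tc/L$ then has error $(1-1/L)^2+(L-1)/L^2=1-1/L$, and likewise for $b$. We call a scheme with $\Delta=0$ *perfect*.

The problem is nontrivial only with several pairs and both directions. For $L=1$, the sum $\psi=a+b$ is lossless. For retrieval of Gaussian $a$ alone, multiplying $a$ by the sign of one coordinate of $b$ already gives $\ell_a=1-1/L$.

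## 3 The binding solutions under $\Delta=0$

How rich can the inputs of a perfect scheme be? We measure this by $\dim p$, the Hausdorff dimension of the support of $p$. We first describe block-wise solutions and then show that they cannot be improved.

### 3.1 Solutions from the composition algebras

Divide the coordinates into blocks of sizes $K\in\{1,2,4,8\}$, and identify each block with the real numbers, the complex numbers, the quaternions or the octonions. Within a block, bind by $ab/\sqrt K$. Draw the blocks of each input independently and uniformly from the spheres of radius $\sqrt K$.

These inputs are whitened. Because $\|ab\|=\|a\|\|b\|$ in each block, they act by orthogonal matrices, so the scheme is perfect. Its input dimension is $N$ minus the number of blocks.

Start from $N$ real blocks. Each merger of two equal blocks gains one dimension. There are $\lfloor N/2\rfloor$ mergers into complex blocks, and they preserve commutativity. Then there are $\lfloor N/4\rfloor$ mergers into quaternion blocks, which preserve associativity. Finally there are $\lfloor N/8\rfloor$ mergers into octonion blocks.

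### 3.2 Upper bound on the input dimension

A general binding has no block structure, and it is constrained only on the supports of the inputs. Even so, each stage of this construction is optimal in its class.

**Theorem 1.** *For all $N\ge1$ and $L\ge2$, the largest value of $\dim p_a$ or $\dim p_b$ over perfect schemes is as follows.*

| Binding | Largest input dimension |
|---|---|
| bilinear and commutative | $\lfloor N/2\rfloor$ |
| bilinear and associative | $\lfloor N/2\rfloor+\lfloor N/4\rfloor$ |
| arbitrary | $\lfloor N/2\rfloor+\lfloor N/4\rfloor+\lfloor N/8\rfloor$ |

*Each value is attained by both inputs at once.*

*If $8$ divides $N$ and one input of a perfect scheme has dimension $7N/8$, then $\psi$ is almost surely block-wise octonion multiplication. This holds up to orthogonal changes of coordinates in $a$ and $b$ and an invertible affine map of the output.*

For $N=128$ the three values are $64$, $96$ and $112$. Unitary HRR vectors have dimension $\lfloor(N-1)/2\rfloor$, so HRR is within one dimension of the best commutative bilinear binding.

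By Proposition 1, the queries of a perfect scheme give orthogonal matrices inside one $N$-dimensional linear space of matrices. The last row of the table therefore follows from a geometric statement.

**Theorem 2.** *Let $\mathcal S$ be an $n$-dimensional linear space of real $m\times m$ matrices. Every smooth submanifold $Y\subset\mathcal S\cap O(m)$ satisfies*
$$\dim Y\le\lfloor n/2\rfloor+\lfloor m/4\rfloor+\lfloor m/8\rfloor.\tag{5}$$

Hurwitz's theorem concerns the case where $n=m$ and $Y$ is a whole sphere of dimension $m-1$. Eq. 5 allows this only for $m=1,2,4,8$.

The proof rests on the curvature of $O(m)$. If $Y$ passes through $I$ with tangent direction $A$, then $\mathcal S$ must also contain a direction whose symmetric part is $A^2$. A large $Y$ leaves room for few such directions, so many tangent matrices have the same square. This forces anticommuting matrices on the eigenspaces of $A^2$, and there are at most six of them per eight dimensions. Appendix B gives the details, together with the equality case and the other two rows of the table.

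## 4 The binding solutions under $\Delta>0$

Theorem 1 does not by itself prevent nearly Gaussian inputs from being nearly perfect at large $N$. To examine this possibility, we measure the constraint on a whitened distribution by its entropy deficit per neuron,
$$\delta(p)=\tfrac1N D_{\mathrm{KL}}\big(p\,\|\,\mathcal N(0,I_N)\big)=\tfrac12\log(2\pi e)-\tfrac1Nh(p),\tag{6}$$
where $h$ is the differential entropy.

### 4.1 Octonion binding with non-Gaussian inputs

Suppose that $8$ divides $N$. Draw each block independently as $\sqrt{8W}\,\omega$. Here $\omega$ is uniform on the unit sphere, and $W$ is an independent gamma variable with mean one and shape $k=4e^{16\delta}$. These inputs are whitened and have deficit at most $\delta$. The octonion binding with a quadratic readout gives (see Appendix C.1)
$$\ell_a=\ell_b=1-\frac1{L+\frac14e^{-16\delta}}.\tag{7}$$
At $\delta=0$ this is the Gaussian solution of Hiratani and Sompolinsky (2022). As $\delta\to\infty$ it approaches the perfect scheme of Section 3.1.

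### 4.2 Lower bound on the excess error

No choice of input statistics or nonlinearity improves the exponent in Eq. 7.

**Theorem 3.** *Let $N\ge1$, $L\ge2$ and $\delta\ge0$. Every scheme in which at least one input has deficit at most $\delta$ satisfies*
$$\Delta\ge10^{-12}\,L^{-2}e^{-16\delta}.\tag{8}$$
*If $8$ divides $N$, there is a scheme in which both inputs have deficit at most $\delta$ and $\Delta\le\frac12L^{-2}e^{-16\delta}$.*

We have not optimized the constant in Eq. 8. The theorem determines the dependence on $\delta$ and $L$, uniformly in $N$.

We prove a stronger statement, which is also informative for discrete dictionaries. Let $g\sim\mathcal N(0,I_N)$ be independent noise. For every scheme and every signal-to-noise ratio $t>0$ with $tL^2\Delta\le1$, the mutual information obeys
$$\tfrac1N I\big(b;\sqrt t\,b+g\big)\le\tfrac12\log(1+t)-\tfrac1{16}\log\big(10^{-12}t\big),\tag{9}$$
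and the same holds for $a$. The first term is the value for Gaussian inputs. At large $t$, an accurate binding thus forfeits one eighth of that information, to leading order.

The idea is that an accurate binding can be used to denoise its own inputs. Noise moves $P(\cdot,b)$ away from $O(N)$, and moving it back removes about one eighth or more of the noise power. This works over a range of noise amplitudes extending down to order $L\sqrt\Delta$. Integrating over that range gives Eq. 9 (see Appendices C.2–C.5).

## 5 Discussion

We have optimized the binding and the input statistics together, for whitened inputs and affine readouts. Optimal two-way retrieval forces the binding to be quadratic, up to a constant, and it confines each input to at most seven eighths of the dimensions. The same fraction sets the exponent in the trade-off between error and entropy. In that trade-off, when $8$ divides $N$, nonlinear bindings gain at most a constant factor over the octonion binding.

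Commutativity and associativity are standard criteria for comparing VSAs (Schlegel et al., 2022). Theorem 1 assigns an exact cost to each. Unitary HRR (Plate, 2003) and bindings whose queries act as $\sqrt N\times\sqrt N$ orthogonal matrices (Gosmann and Eliasmith, 2019) use at most half of the dimensions. The octonion blocks that attain the optimum are due to Hiratani and Sompolinsky (2022), and normalizing each block follows Plate's idea of unitary vectors. Our contribution is the converse bounds and the uniqueness.

The closest mathematical results concern bilinear maps that preserve norms for all inputs (Shapiro, 2000), also studied as orthogonal tensors (Li et al., 2018). Pellegrino and Raposo (2026) obtained quantitative gaps for tensors with entries $\pm1$, and those gaps shrink with the dimension. Here norms need to be preserved only on a subset, or approximately under a distribution, and the constant in Eq. 8 is independent of $N$.

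The proofs use several known tools. The maximal-rank argument in Appendix B.4 is borrowed from the theory of flat bilinear forms (Moore, 1977). The quartic contraction in Appendix C.2 is the tetrahedral invariant of tensor models (Carrozza and Tanasa, 2016). The denoiser uses a Newton-type step toward the polar factor of a matrix (Higham, 2008). The links between denoising, information and dimension are due to Guo et al. (2005) and Wu and Verdú (2011).

We have not found the optimal constant in Eq. 8, or the optimal exponents within the commutative and associative classes. Our results also do not cover compositions with more than $N$ neurons or readouts that are nonlinear in $c$.

# Appendix

## A Reduction to quadratic binding

The readouts in Eq. 2 can absorb any invertible affine map of $\psi$. We may therefore assume that $\mathbb E\psi=0$ and that $\Lambda=\mathbb E\psi\psi^T$ is an orthogonal projection. Then $\Lambda\psi=\psi$ almost surely.

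On $L^2(p_a\otimes p_b;\mathbb R^N)$ define
$$\Pi_af=\mathbb E_a[fa^T]\,a,\qquad \Pi_bf=\mathbb E_b[fb^T]\,b.$$
Since the inputs are independent and whitened, these are commuting orthogonal projections that act on each output coordinate separately. Hence $P=\Pi_a\Pi_b\psi$ is bilinear and $\mathbb E PP^T\preceq\Lambda\preceq I$. Write $\Pi_a\psi=A(b)a$, and set
$$e_a=\mathbb E\|\psi-\Pi_a\psi\|^2,\qquad e_b=\mathbb E\|\psi-\Pi_b\psi\|^2 .$$

Condition on $b_1=b$ and abbreviate $A=A(b)$, $Q=Q(b)$. The other pairs are independent and centered, and they contribute $(L-1)\|Q\Lambda\|^2$ to the squared error. The remaining error is $a-Q\psi(a,b)-q(b)$. Its mean square is at least that of its linear part $(I-Q\Lambda A)a$. If $\sigma_1,\dots,\sigma_N$ are the singular values of $A$, the conditional squared error is therefore at least
$$\min_X\left(\|I-XA\|^2+(L-1)\|X\|^2\right)=\sum_i\frac{L-1}{\sigma_i^2+L-1}.$$

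Each term can be expanded as
$$\frac{L-1}{\sigma^2+L-1}=1-\frac1L+\frac{L-1}{L^2}(1-\sigma^2)+\frac{(\sigma-1)^2}{L^2}\cdot\frac{(L-1)(\sigma+1)^2}{\sigma^2+L-1}.$$
The last fraction is at least one because $L\ge2$. Moreover $\sum_i(\sigma_i-1)^2=d(A)^2$ and $\mathbb E\sum_i\sigma_i^2\le N-e_a$. It follows that
$$NL^2\left(\ell_a-1+\tfrac1L\right)\ge e_a+\mathbb E\,d\big(A(b)\big)^2\ge0.\tag{10}$$

The same holds with $a$ and $b$ exchanged. We also have
$$\mathbb E\|A(b)-P(\cdot,b)\|^2=\mathbb E\|\Pi_a(\psi-\Pi_b\psi)\|^2\le e_b .$$
Thus $\mathbb E\,d(P(\cdot,b))^2\le2\,\mathbb E\,d(A(b))^2+2e_b\le2L^2\Delta N$, and the other half of Eq. 4 is symmetric. If $\Delta=0$, then $e_a=e_b=0$, so the normalized $\psi$ equals $P$ almost surely. This proves Proposition 1. ∎

## B The input dimension of a perfect scheme

We use three classical results.

- **Hurwitz–Radon theorem** (Shapiro, 2000). Let $m$ be an odd multiple of $2^{4u+v}$ with $0\le v\le3$. A linear space of real $m\times m$ matrices, each a scalar multiple of an orthogonal matrix, has dimension at most $\rho(m)=8u+2^v$.
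- **Hurwitz's classification** (Shapiro, 2000). A bilinear map $f:\mathbb R^8\times\mathbb R^8\to\mathbb R^8$ with $\|f(x,y)\|=\|x\|\|y\|$ is octonion multiplication after orthogonal changes of coordinates in the three spaces.
- **Stratification** (Bochnak et al., 1998). A real algebraic set is a finite union of smooth submanifolds.

The Hurwitz–Radon function satisfies
$$\rho(m)-2\le2\lfloor m/4\rfloor+2\lfloor m/8\rfloor\le\tfrac34m,\tag{11}$$
and $\rho(m)-2=\frac34m$ only for $m=8$. To check this, let $2^k$ be the largest power of two dividing $m$. For $k\le1$ we have $\rho(m)\le2$, and for $k=2$ we have $\rho(m)=4$. For $k\ge3$ we have $\rho(m)-2\le2k\le\frac342^k$, where the last step is strict unless $k=3$.

Now take a perfect scheme and its map $P$ from Proposition 1. By continuity, $P(\cdot,b)$ and $P(a,\cdot)$ are orthogonal throughout the supports. The linear map $x\mapsto P(\cdot,x)$ is an isometry onto its image $\mathcal S$, because
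$$\|P(\cdot,x)\|^2=\mathbb E\|P(a,x)\|^2=\|x\|^2.\tag{12}$$
By stratification, $\mathcal S\cap O(N)$ contains a smooth submanifold $Y$ with $\dim Y\ge\dim p_b$. It suffices to bound $\dim Y$. The argument for $p_a$ is symmetric, and Section 3.1 supplies the matching constructions.

### B.1 Orthogonal matrices in a linear space

Here we prove Theorem 2. Multiplying on the left by the inverse of a point of $Y$, we may assume $I\in Y$. The tangent space $\mathfrak t\subset\mathcal S$ at $I$ consists of antisymmetric matrices. Put $\Sigma=\operatorname{sym}\mathcal S$. Since $\operatorname{sym}$ annihilates $\mathfrak t$,
$$\dim\Sigma\le n-\dim Y.\tag{13}$$

For $A\in\mathfrak t$, take a curve $U(s)$ in $Y$ with $U(0)=I$ and $U'(0)=A$. Differentiating $U^TU=I$ twice gives
$$\operatorname{sym}U''(0)=A^2.\tag{14}$$
As $U''(0)\in\mathcal S$, we get $A^2\in\Sigma$. By polarization, $AB+BA\in\Sigma$ for all $A,B\in\mathfrak t$.

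Choose $A\in\mathfrak t$ to maximize both the rank of $A$ and the number of distinct eigenvalues of $A^2$. This is possible because each maximum is attained outside a proper algebraic subset of $\mathfrak t$. Let $\mathcal K=\{B\in\mathfrak t:AB+BA=0\}$. It is the kernel of a linear map from $\mathfrak t$ to $\Sigma$, so
$$\dim Y\le\dim\mathcal K+\dim\Sigma.\tag{15}$$

Let $E_1,E_2,\dots$ be the eigenspaces of $A^2$ with nonzero eigenvalues, and let $m_i=\dim E_i$. Every $B\in\mathcal K$ commutes with $A^2$, so it preserves each $E_i$ as well as $\ker A$. Also
$$(A+sB)^2=A^2+s^2B^2.$$
If $B^2$ were not scalar on some $E_i$, a small $s\neq0$ would increase the number of distinct eigenvalues. If $B$ were nonzero on $\ker A$, it would increase the rank. Both contradict the choice of $A$.

Consequently $\mathcal K$ embeds in $\bigoplus_i\mathcal K_i$, where $\mathcal K_i$ is its restriction to $E_i$. On $E_i$, a matrix $X=\alpha I+\beta A+B$ with $B\in\mathcal K_i$ satisfies
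$$X^TX=\alpha^2I-\beta^2A^2-B^2.$$
This is a scalar matrix, and it vanishes only when $\alpha=\beta=0$ and $B=0$. The Hurwitz–Radon theorem gives $\dim\mathcal K_i+2\le\rho(m_i)$. By Eq. 11 and $\sum_i m_i\le m$,
$$\dim\mathcal K\le\sum_i\dim\mathcal K_i\le\sum_i\big(\rho(m_i)-2\big)\le2\lfloor m/4\rfloor+2\lfloor m/8\rfloor.\tag{16}$$
Eqs. 13, 15 and 16 yield $2\dim Y\le n+2\lfloor m/4\rfloor+2\lfloor m/8\rfloor$, which implies Eq. 5. ∎

Setting $n=m=N$ proves the last row of Theorem 1.

### B.2 Uniqueness of the octonion binding

Let $n=m=N=8\nu$ and $\dim Y=7\nu$. Then Eqs. 13, 15 and 16 are all equalities. Hence $\dim\Sigma=\nu$, and $\mathfrak t$ contains every antisymmetric matrix in $\mathcal S$. There are $\nu$ eigenspaces $E_i$, each of dimension eight, and $\mathcal K=\bigoplus_i\mathcal K_i$ with $\dim\mathcal K_i=6$.

**The tangent space.** Let $J_i$ be the orthogonal projection onto $E_i$. Squaring a nonzero element of $\mathcal K_i$ shows that $J_i\in\Sigma$, so the $J_i$ span $\Sigma$.

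For $A'\in\mathfrak t$ near $A$, the matrix $A'^2\in\Sigma$ has exactly the eigenspaces $E_i$, so $A'$ preserves them. By linearity, all of $\mathfrak t$ is block diagonal. Its restriction $\mathfrak t_i$ to $E_i$ consists of antisymmetric matrices with scalar squares, so $\dim\mathfrak t_i\le\rho(8)-1=7$. Therefore $\mathfrak t=\bigoplus_i\mathfrak t_i$ with $\dim\mathfrak t_i=7$.

**Nearby points are block diagonal.** For $U\in Y$, the same conclusions apply to $U^TY\subset U^T\mathcal S$. In particular, $\Sigma_U=\operatorname{sym}(U^T\mathcal S)$ has constant dimension $\nu$, so it varies continuously with $U$.

Let $\mathcal Z_i\subset\Sigma_U$ be the subspace of matrices whose quadratic form vanishes on $E_i^\perp$. It has dimension one at $U=I$, and hence dimension at most one for $U$ near $I$. For every $B\in\mathfrak t_i$, the matrix $\operatorname{sym}(U^TB)$ lies in $\mathcal Z_i$. So $U^TB$ is antisymmetric for some nonzero $B\in\mathfrak t_i$.

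The kernel of this antisymmetric matrix is $E_i^\perp$, so its range $U^TE_i$ equals $E_i$. Thus $U$ is block diagonal. The matrix $U^TB$ is also tangent to $U^TY$ at $I$, so its square $-B^TB$ belongs to $\Sigma_U$. That square is a nonzero multiple of $J_i$, and hence $\mathcal Z_i=\mathbb RJ_i$.

**The blocks.** Choose a basis $\gamma_1,\dots,\gamma_7$ of $\mathfrak t_i$ with $\operatorname{sym}(\gamma_k^T\gamma_l)=\delta_{kl}I_8$ on $E_i$. The block $U_i$ of $U$ satisfies $\operatorname{sym}(U_i^T\gamma_k)=\alpha_kI_8$ for some scalars $\alpha_k$. Then $Z=U_i-\sum_k\alpha_k\gamma_k$ satisfies $\langle Zv,\gamma_kv\rangle=0$ for all $v$ and $k$.

For $v\ne0$, the vectors $v,\gamma_1v,\dots,\gamma_7v$ form an orthogonal basis of $E_i$. So every vector is an eigenvector of $Z$, and $Z$ is scalar. A neighborhood of $I$ in $Y$ therefore lies in $\bigoplus_i(\mathbb RJ_i+\mathfrak t_i)$.

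By Theorem 2, this neighborhood cannot lie in a space of dimension less than $N$. Hence $\mathcal S=\bigoplus_i(\mathbb RJ_i+\mathfrak t_i)$. With Eq. 12, this means that in suitable orthonormal coordinates $P$ is a direct sum of maps $P_i:\mathbb R^8\times\mathbb R^8\to\mathbb R^8$ with $\|P_i(x,y)\|=\|x\|\|y\|/\sqrt8$. Hurwitz's classification and Proposition 1 finish the proof. ∎

### B.3 Associative bindings

For bilinear $\psi$, Proposition 1 gives $P=C\psi$ everywhere, since whitened inputs span $\mathbb R^N$. If $\psi$ is associative, the matrices $\psi(\cdot,x)$ form an algebra $\mathcal A$ of dimension at most $N$, and $\mathcal S=C\mathcal A$.

By the Cayley–Hamilton theorem, $\mathcal A$ contains the inverse of each of its invertible elements. For $U\in Y$, the manifold $U^{-1}Y$ therefore lies in the group $\mathcal A\cap O(N)$. The span $\mathcal B$ of this group is an algebra closed under transposition, and the tangent space of $U^{-1}Y$ at $I$ lies in its antisymmetric part.

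By the structure theorem for finite-dimensional real $C^*$-algebras, $\mathcal B$ is a direct sum of matrix algebras $M_k(\mathbb R)$, $M_k(\mathbb C)$ and $M_k(\mathbb H)$, with transposition acting as the conjugate transpose. The antisymmetric part of such a summand has half the dimension of the summand, plus $-k/2$, $0$ or $k$, respectively.

A quaternionic summand has dimension $4k^2\ge4k$, so the positive corrections total at most $\lfloor N/4\rfloor$. Therefore $\dim Y\le\lfloor N/2\rfloor+\lfloor N/4\rfloor$. ∎

### B.4 Commutative bindings

If $\psi$ is bilinear and commutative, so is $P=C\psi$. Using Eq. 12, regard $Y$ as a submanifold of $\mathbb R^N$. Fix $e\in Y$ and define
$$x\circ y=P(\cdot,e)^TP(x,y),\qquad M_xy=x\circ y.$$
This product is commutative with unit $e$, and $M_b$ is orthogonal for $b\in Y$.

Let $V$ be the tangent space of $Y$ at $e$. For $x\in V$, the matrix $M_x$ is antisymmetric. On $V$, the trilinear form $\langle x\circ y,z\rangle$ is thus symmetric in $x,y$ and antisymmetric in $y,z$, so it vanishes. Hence $V\circ V\subset V^\perp$.

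Choose $w\in V$ to maximize the rank of $M_w:V\to V^\perp$. We show that this map is injective, which gives $\dim Y\le\lfloor N/2\rfloor$.

Suppose $y\in V$ and $w\circ y=0$. Then $y\circ y=w\circ z$ for some $z\in V$. Otherwise $M_{w+sy}|_V$ would have larger rank for small $s\ne0$, because its image contains $y\circ y$ and a small perturbation of a basis of $w\circ V$.

For any $x\in V$, Eq. 14 provides $u\in\mathbb R^N$ with $\operatorname{sym}M_u=M_x^2$. By commutativity,
$$\langle M_uy,w\rangle=\langle M_yu,w\rangle=-\langle u,y\circ w\rangle=0,$$
and likewise $\langle M_uw,y\rangle=0$. It follows that $\langle x\circ y,x\circ w\rangle=0$ for every $x\in V$.

Polarizing this identity in $x$ at $y$ and $z$ gives
$$0=\langle y\circ y,z\circ w\rangle+\langle z\circ y,y\circ w\rangle=\|y\circ y\|^2.$$
Finally, $\|y\|^2=\langle y,M_ye\rangle=-\langle y\circ y,e\rangle=0$. This completes the proof of Theorem 1. ∎

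## C The trade-off between error and entropy

### C.1 Performance of the octonion binding

For the inputs of Section 4.1, $P(\cdot,b)^TP(\cdot,b)$ equals $WI_8$ on each block, where $\mathbb EW=1$ and $\mathbb EW^2=1+1/k$. Each bound pair has covariance $I_N$. The readout $\lambda P(\cdot,b_1)^Tc$ thus has error
$$\mathbb E(1-\lambda W)^2+(L-1)\lambda^2=1-2\lambda+(L+1/k)\lambda^2.$$
Taking $\lambda=1/(L+1/k)$ gives Eq. 7, and the other direction is symmetric. Hence $\Delta\le2/(kL^2)=\frac12L^{-2}e^{-16\delta}$.

Gaussian inputs correspond to $k=4$. So $8\delta(p)$ is the divergence $D(k)$ of the unit-mean gamma law of shape $k$ from that of shape $4$. These laws form an exponential family in $k$ with log-partition function $F(k)=\log\Gamma(k)-k\log k$. Therefore $D'(k)=(k-4)F''(k)$, where
$$F''(k)=\sum_{j\ge0}\frac1{(k+j)^2}-\frac1k\le\frac1{k-1/2}-\frac1k=\frac1{k(2k-1)}.$$
For $k\ge4$ this gives $D'(k)\le1/(2k)$. Thus $D(k)\le\frac12\log(k/4)=8\delta$, which proves the upper bound in Theorem 3. ∎

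### C.2 An auxiliary tensor inequality

For a real $N\times N\times N$ tensor $T$, let $G_1,G_2,G_3$ be the Gram matrices of its slices. For example, $(G_1)_{ii'}=\sum_{jk}T_{ijk}T_{i'jk}$. Put
$$S=\|T\|^2,\qquad\theta=\sum T_{ijk}T_{i'j'k}T_{ij'k'}T_{i'jk'},$$
with the sum over all six indices. The value of $\theta$ does not change when the three index positions are permuted.

**Lemma.** *If $G_1,G_2,G_3\preceq I$, then $-\frac34S\le\theta\le S$.*

*Proof.* Write $X^{(p)}$ for the action of a matrix $X$ on the $p$-th index. The hypothesis gives $\|X^{(p)}T\|\le\|X\|$. For $p\ne q$, define a linear map $\Phi_{pq}$ on matrices by
$$\langle X,\Phi_{pq}X'\rangle=\langle T,X^{(p)}X'^{(q)}T\rangle.$$
For instance, $(\Phi_{12})_{ii',jj'}=\sum_kT_{ijk}T_{i'j'k}$.

These maps have operator norm at most one and commute with transposition. Let $\Phi^+_{pq}$ and $\Phi^-_{pq}$ be their restrictions to symmetric and antisymmetric matrices. Expanding the entries gives
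$$\|\Phi_{12}^+\|^2+\|\Phi_{12}^-\|^2=\operatorname{tr}G_3^2\le S,\qquad\|\Phi_{12}^+\|^2-\|\Phi_{12}^-\|^2=\theta.$$
The other pairs are symmetric, so
$$\|\Phi_{pq}^\pm\|^2\le(S\pm\theta)/2.\tag{17}$$

Define $Z_{i'j'k'}=\sum_{ijk}T_{i'jk}T_{ij'k}T_{ijk'}$. Then $\langle T,Z\rangle=\theta$ and $\|Z\|^2=\operatorname{tr}(\Phi_{12}\Phi_{23}\Phi_{31})$. By Eq. 17 and the operator norm bound, the symmetric matrices contribute at most $(S+\theta)/2$ to this trace.

For the antisymmetric contribution, abbreviate $A=\Phi^-_{12}$, $B=\Phi^-_{23}$ and $C=\Phi^-_{31}$. For antisymmetric $X_1,X_2,X_3$, expanding $\|\sum_pX_p^{(p)}T\|^2\ge0$ gives
$$2\langle X_1,AX_2\rangle+2\langle X_2,BX_3\rangle+2\langle X_3,CX_1\rangle\le\sum_p\|X_p\|^2.$$
Set $H=AA^T+C^TC$. Substitute $(X_1,X_2,X_3)=(HX,A^TX,CX)$ and sum over an orthonormal basis of antisymmetric matrices $X$. The result is
$$\|H\|^2+2\operatorname{tr}(ABC)\le\|A\|^2+\|C\|^2.$$
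On the other hand, $\|AA^T-C^TC\|^2\ge0$ and $\|2CA-B^T\|^2\ge0$ imply
$$\|H\|^2\ge4\|CA\|^2\ge4\operatorname{tr}(ABC)-\|B\|^2.$$
Hence $6\operatorname{tr}(ABC)\le\|A\|^2+\|B\|^2+\|C\|^2$. By Eq. 17, the antisymmetric contribution is at most $(S-\theta)/4$.

Altogether $\theta^2\le S\|Z\|^2\le S(3S+\theta)/4$. This is equivalent to $(4\theta+3S)(\theta-S)\le0$. ∎

### C.3 Normalization of the binding tensor

We now prove Eq. 9. For $t\le10^{12}$ it follows from the Gaussian bound $\frac1NI\le\frac12\log(1+t)$. Assume therefore that $t>10^{12}$, and put $\eta=\sqrt{2/t}$. Since $tL^2\Delta\le1$, both expectations in Eq. 4 are at most $\eta^2N$.

View $P$ as a tensor whose three indices belong to $a$, $b$ and $c$. Proposition 1 gives $G_3(P)\preceq I$. Let $U_b$ be a nearest orthogonal matrix to $P(\cdot,b)$, chosen measurably.

Let $x_i$ be an orthonormal eigenbasis of $G_1(P)$, with eigenvalues $\lambda_i$. Then $\mathbb E\|P(x_i,b)\|^2=\lambda_i$ and $\|U_bx_i\|=1$. The triangle inequality in $L^2$ yields
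$$\sum_i\big(\sqrt{\lambda_i}-1\big)^2\le\mathbb E\|P(\cdot,b)-U_b\|^2\le\eta^2N.$$
Let $C_1$ be the contraction with $C_1x_i=x_i/\max(1,\sqrt{\lambda_i})$. Applying it to the first index moves $P$ by at most $\eta\sqrt N$. The other half of Eq. 4 gives a contraction $C_2$ with the same property for the second index.

Set $T=C_1^{(1)}C_2^{(2)}P$. A contraction on one index can only decrease the Gram matrices of the other indices. So the Gram matrices of $T$, denoted $G_1,G_2,G_3$ from now on, are all $\preceq I$. Also $\|T-P\|\le2\eta\sqrt N$.

Write $T_x=T(\cdot,x)=\sum_jx_jT_j$. Then
$$\|T_x\|\le\|x\|,\qquad\sum_jT_jT_j^T=G_3\preceq I,\qquad\mathbb E\|T_b-U_b\|^2\le9\eta^2N.\tag{18}$$
Since $\mathbb E\|T_b\|^2=S$ and $\|U_b\|^2=N$, we have $1-6\eta\le S/N\le1$.

The linear map
$$D_bx=\operatorname{sym}(U_b^TT_x)$$
measures how far a perturbation $x$ moves $U_b$ away from $O(N)$, to first order. Its operator norm is at most one.

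To bound its Frobenius norm from below, let $\alpha^2=\mathbb E\|D_b\|^2/N$, and define $\beta^2$ in the same way with $T_b$ in place of $U_b$. By Eq. 18, $|\alpha-\beta|\le3\eta$. Because $b$ is whitened,
$$\beta^2=\frac1N\sum_{j,l}\|\operatorname{sym}(T_l^TT_j)\|^2=\frac{\operatorname{tr}G_3^2+\theta}{2N}.$$
The lemma and $S^2/N\le\operatorname{tr}G_3^2\le N$ give
$$1\ge\beta^2\ge\frac12\left(\frac{S^2}{N^2}-\frac{3S}{4N}\right)\ge\frac18-4\eta.$$
As $\alpha,\beta\le1$, we have $\alpha^2\ge\beta^2-6\eta$. Therefore
$$\mathbb E\|D_b\|^2\ge N\left(\tfrac18-10\eta\right).\tag{19}$$

### C.4 Denoising with the binding tensor

Define $\phi(X)=X-2X(I+X^TX)^{-1}$, and write $\|X\|_4^2=\|X^TX\|$. For any orthogonal $U$,
$$\|\phi(X)-\phi(X')\|\le3\|X-X'\|,\qquad\big\|\phi(U+X)-U\operatorname{sym}(U^TX)\big\|\le\|X\|_4^2.\tag{20}$$

To verify this, use the symmetric dilation $\tilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. The dilation of $2X(I+X^TX)^{-1}$ is $(\tilde X+\mathrm i)^{-1}+(\tilde X-\mathrm i)^{-1}$. Both resolvents have operator norm at most one, so the resolvent identity gives the first bound.

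For the second bound we may take $U=I$, since $\phi(UX)=U\phi(X)$. The function $\phi$ vanishes at $I$ and has derivative $\operatorname{sym}$ there. The second-order remainder of each resolvent is $R_0\tilde XR_0\tilde XR_1$, where $R_0=(\tilde I\pm\mathrm i)^{-1}$ has operator norm $1/\sqrt2$ and $R_1$ has operator norm at most one. By Hölder's inequality, the two remainders together have norm at most $\|\tilde X\|_4^2=\sqrt2\|X\|_4^2$. Dilation multiplies Frobenius norms by $\sqrt2$, so Eq. 20 follows.

Let $\mathcal T$ be the contraction $x\mapsto T_x$. From a noisy observation $y=b+sg$, estimate $b$ by
$$\tilde b=y-\mathcal T^*\phi(T_y).$$
Wick's formula and the lemma give
$$\mathbb E\|T_g\|_4^4=\operatorname{tr}G_1^2+\operatorname{tr}G_3^2+\theta\le3N.$$
We have $T_y=U_b+sT_g+(T_b-U_b)$, and $\mathcal T^*(U_bX)=D_b^*X$ for symmetric $X$. Eqs. 18 and 20 therefore yield
$$\tilde b-b=s\,(I-D_b^*D_b)\,g+\xi,\qquad\big(\mathbb E\|\xi\|^2\big)^{1/2}\le(2s^2+9\eta)\sqrt N.$$

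Because $0\preceq D_b^*D_b\preceq I$ and $g$ is independent of $b$,
$$\mathbb E\|(I-D_b^*D_b)g\|^2\le N-\mathbb E\|D_b\|^2\le N\min\left(1,\tfrac78+10\eta\right),$$
where we used Eq. 19. Let $\mathrm{mmse}(s)$ be the least mean squared error of any estimate of $b$ from $b+sg$. We have shown that
$$\frac{\mathrm{mmse}(s)}{Ns^2}\le\frac78+10\eta+2v+v^2,\qquad v=2s+\frac{9\eta}s.\tag{21}$$

### C.5 Integration over the noise level

Guo et al. (2005) proved that, for any $b$ with finite second moment,
$$\frac d{dt}I\big(b;\sqrt t\,b+g\big)=\tfrac12\,\mathrm{mmse}\big(t^{-1/2}\big).$$
Integrating and changing variables gives
$$\delta_t:=\tfrac12\log(1+t)-\tfrac1NI\big(b;\sqrt t\,b+g\big)=\int_{t^{-1/2}}^\infty\left(\frac1{1+s^2}-\frac{\mathrm{mmse}(s)}{Ns^2}\right)\frac{ds}s.$$
The integrand is nonnegative, because the best linear estimate has error $Ns^2/(1+s^2)$.

Keep only the interval $1000\eta\le s\le1/200$. It is nonempty since $t>10^{12}$, and it lies in the range of integration. On this interval $v\le1/50$ and $10\eta+v^2+s^2\le v$. By Eq. 21, the expression in parentheses is at least $\frac18-3v$. Over the same interval, $\int v\,ds/s\le\frac2{200}+\frac9{1000}<\frac1{50}$. Consequently
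$$\delta_t\ge\frac18\log\frac1{2\cdot10^5\,\eta}-\frac3{50}=\frac1{16}\log\frac{e^{-0.96}\,t}{8\cdot10^{10}}\ge\frac1{16}\log\big(10^{-12}t\big).$$
This is Eq. 9.

Finally, $N\delta_t$ is the divergence of the law of $\sqrt t\,b+g$ from $\mathcal N(0,(1+t)I_N)$. The data-processing inequality gives $\delta_t\le\delta(p_b)$. If $\delta(p_b)\le\delta<\infty$, then $\Delta$ cannot vanish, since $t$ could then be arbitrarily large. Taking $t=1/(L^2\Delta)$ gives Eq. 8. The argument for $p_a$ is symmetric, which completes the proof of Theorem 3. ∎
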